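# Locally Repairable Regenerating Codes: Asymptotically Minimum Storage and Bandwidth When a Small Fraction of Nodes Is Lost or Unavailable, and When Helper Selection Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally repairable regenerating code stores a file of size $\mathcal M$ on $n$ nodes so that any $k$ nodes determine the file and a failed node can be replaced using $d$ helpers. Ahmad and Wang showed by a five-node example that, if up to $r$ nodes may be unavailable during a repair, the best choice of helpers can depend on the repair history. This work determines what the best history-dependent choice achieves at both ends of the storage-bandwidth tradeoff in large networks. Fix $d\ge2$ and let $n\to\infty$ with $n-k=o(n)$, $r=o(n)$ and $r/\log n\to\infty$. Then the minimum storage per node is $\big(1+\frac{3}{d-1}+o(1)\big)\frac{\mathcal M}{n}$, and the minimum total repair bandwidth is $\big(2+\frac{3}{d-1}+o(1)\big)\frac{\mathcal M}{n}$. The converse covers all helper selection rules and all functional-repair codes, linear or not. The two minima are attained by separate linear codes over fields whose size does not depend on $n$.

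We also settle, for every $(n,k,d,r)$, the question of Ahmad and Wang of whether choosing helpers can improve on blind selection. The selection rule used for this has exactly the minimum repair bandwidth whenever $n-r-d$ divides $d$.

## I. Introduction

**Table I.** Minimum storage and repair bandwidth for fixed $d\ge2$, $k=n-1$ and $n\to\infty$.

| Unavailable nodes | Repair mode | $n\alpha/\mathcal M$ | $nd\beta/\mathcal M$ | Reference |
|---|---|---|---|---|
| $r=0$ | Functional | $1+\frac1d$ | $2$ | [2], [8] |
| $r\to\infty$ | Exact | Unbounded | Unbounded | [14] |
| $\log n\ll r\ll n$ | Functional | $1+\frac3{d-1}$ | $2+\frac3{d-1}$ | This work |

Regenerating codes [5] reduce the amount of data moved when a storage node is replaced. Locally repairable codes [7] reduce the number of nodes contacted. Locally repairable regenerating codes (LRRCs) [2], [8] pursue both goals. A newcomer selects a small number $d$ of helpers, downloads $\beta$ from each, and stores any function of size $\alpha$ of what it receives.

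A small helper set is easily disrupted, because any of its members may be busy or offline. Ahmad and Wang [1] therefore allowed an arbitrary set of at most $r$ nodes to be unavailable at each repair. They proved that for $(n,k,d,r)=(5,3,2,1)$ and $(5,4,2,1)$ an optimal code must use *dynamic helper selection* (DHS), in which the helpers depend on the past.

Two questions remained. The first is how much a network can store under the best DHS scheme. This matters most in a large network, where the number of unavailable nodes grows with $n$ while $d$ stays small, and where the rate of every exact-repair code tends to zero. The second is for which parameters the choice of helpers makes any difference. In [1] this is answered completely for $r=0$ and for $r=1$, $d\le2$, and partially otherwise.

The contributions of this work are the following.

**Contribution 1:** For fixed $d\ge2$, $n-k=o(n)$ and $\log n\ll r\ll n$, we find the asymptotic minimum storage and minimum repair bandwidth. Equivalently, the largest protected file has size
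$$\Big(\frac{d-1}{d+2}+o(1)\Big)n\alpha\qquad\text{or}\qquad\Big(\frac{d(d-1)}{2d+1}+o(1)\Big)n\beta,$$
according to whether storage or bandwidth is the only constraint. Neither value depends on $r$ within this range. For example, with $d=2$, a binary code in which each repair adds at most two packets has rate arbitrarily close to $1/4$ and tolerates a small constant fraction of unavailable nodes. No code that tolerates such a fraction has a larger asymptotic rate than $1/4$.

**Contribution 2:** We give a necessary and sufficient condition, valid for all $(n,k,d,r)$, for helper selection to improve on blind selection. The scheme behind it has the minimum repair bandwidth at every finite length for which $n-r-d$ divides $d$. It is optimal along the whole tradeoff when $n-r\ge2d$ and $r\ge k\binom{n-r-1}{d}$.

**Summary:** Both schemes let a newcomer take a different role from the node it replaces. In the first, the network holds all but a few symbols of a longer codeword, and the newcomer takes whichever missing symbol is currently easy to compute. In the second, the newcomer chooses its colour in a proper colouring of the repair graph.

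Section II describes the model and earlier work, and Section III collects the facts about cuts that we need. Section IV states the results. Sections V and VI prove the converse and achievability parts of Contribution 1. Section VII proves Contribution 2, and Section VIII concludes.

## II. Problem Statement

### A. The Parameters of the Network

We use the model of [1]. Each of $n$ nodes stores $\alpha$, and at all times any $k$ nodes must determine a file of size $\mathcal M$. At each time step an arbitrary node $F$ fails, and an arbitrary set $U$ of at most $r$ other nodes is unavailable. A newcomer replaces $F$ by downloading $\beta$ from each of $d$ helpers outside $U\cup\{F\}$. Unavailable nodes keep their data, and only the newcomer writes. The sequence of failures is unbounded. Throughout,
$$1\le k\le n-1,\qquad 1\le d\le n-1-r.$$

### B. Types of Helper Selection

A DHS scheme chooses the helpers as a function of all pairs $(F,U)$ seen so far, including the current one. A *stationary* scheme uses the current pair only. Under *blind helper selection* (BHS), the code must work for every choice of helpers.

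### C. Existing Works

For $r=0$, Hollmann [8] bounded the rate $\mathcal M/(n\alpha)$ by $d/(d+1)$ when $\alpha=\beta$ and by $1/2$ when $\alpha=d\beta$. Ahmad and Wang [2] determined when helper selection is useful for $r=0$, and proved their family schemes optimal for certain parameters.

An exact-repair code that tolerates $r$ unavailable nodes gives each node $\lfloor r/d\rfloor+1$ disjoint helper sets, since the sets already found can be declared unavailable. By [14], its rate is at most $\prod_{j=1}^{\lfloor r/d\rfloor+1}(1+\frac1{jd})^{-1}$, which tends to zero as $r$ grows.

*Sequential recovery* from $r+1$ erasures is a weaker requirement than ours, because the decoder chooses which erased node to rebuild first. For $d\ge3$, Balaji, Kini and Kumar [4] found the best rate of linear exact-repair codes in that model, with unrestricted length. It decreases to $(d-1)/(d+1)$. Song and Yuen [13] treated linear functional repair of two or three erasures. Our Lemma 2 adapts their Lemma 11, and the idea of examining an extremal repair graph comes from that line of work.

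We also borrow from the theory of graph codes [12], [15]. The chains in Section VI generalize the accumulators of repeat-accumulate codes [9]. The obstruction behind Lemma 4, that too many symbols of degree two create short cycles, is familiar from that theory [10].

## III. Information Flow Graphs and the Graph-Based Analysis

The information flow graph (IFG) of a history [5] has vertices $v_{\rm in}$ and $v_{\rm out}$, joined by an edge of capacity $\alpha$, for every initial node and every newcomer $v$. A source $s$ feeds the initial nodes through infinite edges. Each helper $u$ of $v$ gives an edge $(u_{\rm out},v_{\rm in})$ of capacity $\beta$. The $n$ nodes that have not failed are *active*. A data collector $t$ is fed by $k$ active nodes through infinite edges.

Let $\mathcal G_A$ be the set of IFGs that a DHS scheme $A$ can produce, and define
$$C(\alpha,\beta)=\max_A\ \min_{G\in\mathcal G_A}\ \min_t\ \operatorname{mincut}_G(s,t).$$
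Scaling $\alpha$ and $\beta$ by a common factor scales $C$ by that factor. By the cut-set bound, every code satisfies $\mathcal M\le C(\alpha,\beta)$. The next lemma shows that $C$ is also achievable. Its proof, in the Appendix, follows the polynomial method of [16] and [3].

**Lemma 1.** If $\alpha,\beta,\mathcal M$ are positive integers with $\mathcal M\le C(\alpha,\beta)$, then a linear code protecting $\mathcal M$ symbols exists over every finite field with more than $\alpha2^n$ elements.

Write $\phi(y)=\min\big(\alpha,(d-y)^+\beta\big)$. By [5], the file size under BHS is
$$C_{\rm BHS}(\alpha,\beta)=\sum_{i=0}^{k-1}\phi(i)\le C(\alpha,\beta).$$
Following [1], we call $(n,k,d,r)$ *indifferent to helper selection* if $C=C_{\rm BHS}$ for all $\alpha,\beta>0$.

We use two standard estimates. Call $u$ a *parent* of $v$ if both are active and $u$ was a helper of $v$. Let $S$ be a set of at least $k$ active nodes, none of them initial, and let $y_v(S)$ count the parents of $v$ in $S$. Then
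$$\min_t\operatorname{mincut}_G(s,t)\le\sum_{v\in S}\phi(y_v(S)).\tag{1}$$
To see this, attach $t$ to nodes of $S$. For each $v\in S$, put $v_{\rm out}$ on the side of $t$, and put $v_{\rm in}$ there exactly when $(d-y_v(S))\beta<\alpha$.

Conversely, consider any finite cut. Let $v_0,\dots,v_{k-1}$ be, in order, the $k$ oldest nodes, active or not, whose out-vertices lie on the side of $t$. Let $y_i$ count the helpers of $v_i$ among $v_0,\dots,v_{i-1}$. The cut contains either the internal edge of $v_i$ or $d-y_i$ of its helper edges. Hence
$$\text{value of the cut}\ \ge\ \sum_{i=0}^{k-1}\phi(y_i).\tag{2}$$

Finally, the minimum storage and the minimum download per helper, over all schemes, are
$$\alpha^*=\inf\{\alpha: C(\alpha,\beta)\ge\mathcal M\text{ for some }\beta\},\qquad \beta^*=\inf\{\beta: C(\alpha,\beta)\ge\mathcal M\text{ for some }\alpha\}.$$

## IV. The Main Results

Propositions 1 and 2 address the first question of the introduction.

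**Proposition 1 (converse).** For every $d\ge2$ and $\varepsilon>0$ there is a constant $K$ such that, if $r\ge K\log n$, then for all $k,\alpha,\beta$,
$$C(\alpha,\beta)\le n\min\Big\{\Big(\frac{d-1}{d+2}+\varepsilon\Big)\alpha,\ \Big(\frac{d(d-1)}{2d+1}+\varepsilon\Big)\beta\Big\}.\tag{3}$$
Moreover, for every $d\ge2$ and $r\ge1$,
$$C(\alpha,\beta)\le n\min\Big\{\frac{d}{d+2}\,\alpha,\ \frac{d^2}{2d+1}\,\beta\Big\}.\tag{4}$$

**Proposition 2 (achievability).** Let $d\ge2$, let $a$ be a positive divisor of $d$, and let $\varepsilon>0$. There are $\delta>0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $r\le\delta n$ and $n-k\le\delta n$. Over every finite field with at least $a+1$ elements, there is a linear code with a DHS scheme that has $(\alpha,\beta)=(a,1)$ and
$$\mathcal M\ge\Big(\frac{a(d-1)}{d+a+1}-\varepsilon\Big)n.\tag{5}$$

The cases $a=1$ and $a=d$ of (5) meet the two bounds in (3). This gives the main result.

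**Corollary 1.** Fix $d\ge2$, and let $n\to\infty$ with $n-k=o(n)$, $r=o(n)$ and $r/\log n\to\infty$. Then
$$\frac{n\alpha^*}{\mathcal M}\to1+\frac3{d-1},\qquad\frac{nd\beta^*}{\mathcal M}\to2+\frac3{d-1}.$$

If the condition $r/\log n\to\infty$ is weakened to $r\ge1$, then by (4) the same codes remain asymptotically within a factor $(d-1)/d$ of the largest possible file size.

The next proposition answers the second question.

**Proposition 3.** The parameters $(n,k,d,r)$ are indifferent to helper selection if and only if at least one of the following holds:

- (i) $k\le\big\lceil\frac{n-r}{n-r-d}\big\rceil$;
- (ii) $d=n-r-1$;
- (iii) $d=1$ and $k\le\big\lceil n/\lfloor\frac n{r+2}\rfloor\big\rceil$.

The sufficiency of (i) is due to Ahmad and Wang [1, Proposition 3].

Put $\omega=\big\lceil\frac{n-r}{n-r-d}\big\rceil$. Let $T_\omega(j)$ be the largest number of edges in an $\omega$-colourable graph on $j$ vertices. It is attained by the Turán graph, the complete $\omega$-partite graph whose parts are as equal as possible.

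**Proposition 4.**

(a) Suppose that $n-r-d$ divides $d$, and let $k'=\min(k,n-r)$. Then
$$C(\alpha,\beta)\le\big(k'd-T_\omega(k')\big)\beta,$$
with equality whenever $\alpha\ge d\beta$.

(b) Suppose that $n-r\ge2d$ and $r\ge k\binom{n-r-1}{d}$. Then for all $\alpha,\beta$,
$$C(\alpha,\beta)=\min_{0\le j\le\min(k,d)}\big\{j\,\phi(0)+(k-j)\,\phi(j)\big\}.$$

For example, Corollary 1 of [1] leaves undecided the tuples $(7,3,3,1)$, $(9,3,4,1)$, $(7,4,4,1)$ and $(11,3,5,1)$. Part (a) applies to all four. At $(\alpha,\beta)=(d,1)$ their optimal file sizes are $7,10,11,13$, against $6,9,10,12$ under BHS.

## V. The Converse

Let $a$ divide $d$, and put
$$h=\frac da+1,\qquad\mu=\frac{a(a+2)}{ah+1}.$$
Since $ah+1=d+a+1$,
$$a-\mu=\frac{a(d-1)}{d+a+1}\ge0.\tag{6}$$
In this section $a$ is $1$ or $d$. We first drive an arbitrary scheme into a state whose local dependencies satisfy a Hall-type condition. We then show that this condition requires about $\mu n$ dependencies.

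### A. An Extremal State

Call an IFG *mature* if no active node is initial. We attach to it a family of $h$-element sets of active nodes, called *checks*.

- For $a=1$, every node with $d$ parents gives one check, consisting of that node and its parents.
- For $a=d$, every parent-child pair is a check.

In both cases, a failure destroys exactly the checks containing the failed node. The subsequent repair creates exactly $a$ checks, each consisting of the newcomer and some of its helpers. If there are $m$ checks, then (1), applied to all active nodes, gives
$$\min_t\operatorname{mincut}_G(s,t)\le\begin{cases}(n-m)\alpha,&a=1,\\ (dn-m)\beta,&a=d.\end{cases}\tag{7}$$

**Lemma 2.** For every DHS scheme $A$ and each $a\in\{1,d\}$, there is a mature $G\in\mathcal G_A$ in which every set $Y$ of at most $r+1$ active nodes meets at least $a|Y|$ checks.

*Proof:* Choose a mature $G\in\mathcal G_A$ with the largest number of checks. Fail the nodes of $Y$ one at a time. At each step, make unavailable the members of $Y$ that have yet to fail. No new check contains a node that fails later in this sequence, so all $a|Y|$ new checks survive. The checks destroyed are those of $G$ that meet $Y$. By maximality, there are at least $a|Y|$ of them. ∎

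### B. Counting the Checks

We need a standard ball-growing fact.

**Lemma 3.** Let $\xi>0$. A graph with $\nu$ vertices and more than $(1+\xi)\nu$ edges has a subgraph with more edges than vertices and at most $4\log_{1+\xi}\nu+5$ vertices.

*Proof:* Pass to a minimal induced subgraph with more than $1+\xi$ edges per vertex. By minimality, every nonempty vertex set $B$ in it is incident with more than $(1+\xi)|B|$ edges.

Let $B_j$ be the ball of radius $j$ about some vertex, and take the first $j$ with $|B_{j+1}|\le(1+\xi)|B_j|$. Then $j\le\log_{1+\xi}\nu$. All edges incident with $B_j$ lie inside $B_{j+1}$, so $B_{j+1}$ spans more than $|B_{j+1}|$ edges. At least two of them lie outside a breadth-first tree of this ball. These two edges, together with the tree paths from their ends to the root, form a subgraph with at most $4(j+1)+1$ vertices and more edges than vertices. ∎

**Lemma 4.** For every $\varepsilon>0$ there is $K=K(a,h,\varepsilon)$ with the following property. Suppose that $m$ checks of size at most $h$ are given on $n\ge2$ nodes, and that every set $Y$ of at most $K\log n$ nodes meets at least $a|Y|$ checks. Then $m\ge(\mu-\varepsilon)n$.

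*Proof:* By (6) we may assume $m\le an$. Put $L=\lceil(a+2)/\varepsilon\rceil$, $\xi=1/L$ and $\Delta=ahL$. Let $\lambda_i=(\Delta+1)^{-i}K\log n$, and choose $K$ so that
$$\lambda_L\ge4\log_{1+\xi}\big((a+1)n\big)+5\qquad\text{for all }n\ge2.\tag{8}$$

*Step 1: Removing nodes of degree $a$.* Let $V_0$ be the set of nodes lying in at most $\Delta$ checks. There are at most $ahn$ incidences, so $|V_0|\ge(1-\xi)n$. Let $\mathcal R_0$ be the family of all checks. For $0\le i<L$, define:

- $P_i$, the set of nodes of $V_i$ lying in at most $a$ checks of $\mathcal R_i$;
- $V_{i+1}=V_i\setminus P_i$;
- $\mathcal R_{i+1}$, the family of checks of $\mathcal R_i$ that avoid $P_i$.

Write $\Gamma_i(Y)$ for the family of checks of $\mathcal R_i$ that meet $Y$. We claim that
$$|\Gamma_i(Y)|\ge a|Y|\qquad\text{for all }Y\subseteq V_i\text{ with }|Y|\le\lambda_i.\tag{9}$$
For $i=0$ this is the hypothesis. Suppose it holds for $i$, and let $Y\subseteq V_{i+1}$ have size at most $\lambda_{i+1}$. From each check of $\Gamma_i(Y)\setminus\mathcal R_{i+1}$ choose a node of $P_i$, and let $Z$ be the set of chosen nodes. Then $|Z|\le\Delta|Y|$, so $|Y\cup Z|\le\lambda_i$. Also $\Gamma_i(Y\cup Z)\subseteq\Gamma_{i+1}(Y)\cup\Gamma_i(Z)$. Therefore
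$$a|Y|+a|Z|\le|\Gamma_{i+1}(Y)|+a|Z|,$$
which proves (9).

Apply (9) to sets of one and two nodes. Each node of $P_i$ lies in exactly $a$ checks of $\mathcal R_i$, and no two nodes of $P_i$ share such a check. Hence $|\mathcal R_i|-|\mathcal R_{i+1}|=a|P_i|$, and so
$$m=|\mathcal R_i|+a\big(|V_0|-|V_i|\big).\tag{10}$$
The sets $P_0,\dots,P_{L-1}$ are disjoint, so we can fix $i<L$ with $|P_i|\le\xi n$.

*Step 2: Bounding the number of nodes of degree $a+1$.* Let $W$ be the set of nodes of $V_i$ lying in exactly $a+1$ checks of $\mathcal R_i$. The incidence graph between $W$ and $\mathcal R_i$ has $(a+1)|W|$ edges and at most $(a+1)n$ vertices.

Suppose a subgraph of it, with node set $Y$ and $J$ checks, has at least $|Y|+J+1$ edges. Each remaining edge at $Y$ reaches at most one further check. Thus
$$|\Gamma_i(Y)|\le J+(a+1)|Y|-(|Y|+J+1)<a|Y|.$$
By (9), such a subgraph has more than $\lambda_i$ vertices. Lemma 3 and (8) now give $(a+1)|W|\le(1+\xi)(|W|+|\mathcal R_i|)$. It follows that
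$$|W|\le|\mathcal R_i|/a+2\xi n.\tag{11}$$

*Step 3: Counting incidences.* Every node of $V_i$ outside $P_i\cup W$ lies in at least $a+2$ checks of $\mathcal R_i$. Therefore
$$h|\mathcal R_i|\ge(a+2)|V_i|-|W|-2|P_i|.$$
With (11) this gives $(h+1/a)|\mathcal R_i|\ge(a+2)|V_i|-4\xi n$, and hence $|\mathcal R_i|\ge\mu|V_i|-2\xi n$. By (10) and $\mu\le a$,
$$m\ge\mu|V_0|-2\xi n\ge\mu n-(a+2)\xi n\ge(\mu-\varepsilon)n.\qquad∎$$

### C. Proof of Proposition 1

Fix a scheme and $a\in\{1,d\}$, and take the IFG of Lemma 2. If $r\ge K\log n$, Lemma 4 gives $m\ge(\mu-\varepsilon)n$. Then (6) and (7) give (3).

If only $r\ge1$ is known, every node still lies in at least $a$ checks. Two nodes that lie in exactly $a$ checks each cannot share one, so there are at most $m/a$ such nodes. Counting incidences gives $hm\ge(a+1)n-m/a$. Hence $an-m\le adn/(d+a+1)$, and (7) gives (4). ∎

## VI. The Achievability Proof

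Here $a$ is any divisor of $d$, with $h$ and $\mu$ as in Section V. We build a code on $N\ge n$ *positions* and then explain how the $n$ nodes move among these positions.

### A. A System of Checks

Consider a family of checks on a set of positions, and a set $E$ of positions. Call $p\in E$ *free in $E$* if at least $a$ of the checks containing $p$ contain no other member of $E$.

**Lemma 5.** For every $\varepsilon>0$ there are $\eta,c>0$ such that, for all large $N$, some family of at most $(\mu+\varepsilon)N$ checks on $N$ positions has the following properties.

- (A) Every check has at most $h$ positions, every position lies in at most $a+2$ checks, and two positions share at most one check.
- (B) Every set $E$ with $|E|\le\eta N$ has at least $c|E|$ members that are free in $E$.

*Proof:* *Step 1: The construction.* A *block* has $\ell$ *chain positions* $z_1,\dots,z_\ell$, each lying in $a+1$ checks. Consecutive chain positions share one check, and there is no other sharing. A block thus has $a\ell+1$ checks. Give each check $h$ places, and call the places not taken by chain positions *ports*. The number of ports in a block is
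$$w=h(a\ell+1)-(a+1)\ell=(d-1)\ell+h.$$

The remaining positions are called *links*. Each link has $D=a+2$ *sockets*. Take $B$ disjoint blocks, where $B$ is the least multiple of $D$ with $B(\ell+w/D)\ge N+\sqrt N$, and take $b=Bw/D$ links. Match the sockets to the ports by a uniformly random bijection. A link belongs to the checks in which its sockets land.

As $N\to\infty$, the number of checks divided by $N$ tends to $(a\ell+1)/(\ell+w/D)$. This ratio tends to $\mu$ as $\ell\to\infty$. Fix $\ell$ so that it is less than $\mu+\varepsilon$.

*Step 2: Expansion.* Take a set of $j\le b/(2w)$ links and expose its sockets one at a time. Call a socket a *repeat* if it lands in a block that has already been hit. The conditional probability of a repeat is at most $Djw/(Db-Dj)\le2wj/b$. The probability that some set of $j$ links has more than $5j/4$ repeats is therefore at most
$$\binom bj2^{Dj}\Big(\frac{2wj}b\Big)^{5j/4}\le\Big[e\,2^D(2w)^{5/4}(j/b)^{1/4}\Big]^j.$$
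For a small constant $\eta_0\in(0,1/(2w)]$, the bracket is at most $1/4$ whenever $j\le\eta_0b$. So with probability at least $2/3$, every set of $j\le\eta_0b$ links has at most $5j/4$ repeats.

A given link has two sockets in one block with probability $O(1/b)$. Two given links share two blocks with probability $O(1/b^2)$. The expected number of links involved in either event is $O(1)$. By Markov's inequality, for large $N$ we can fix a bijection that has the expansion property and fewer than $\sqrt N$ such links.

Delete these links, and then delete arbitrary further positions until exactly $N$ remain. Property (A) now holds. Deleting positions outside a set $E$ does not affect which members of $E$ are free.

*Step 3: Free positions.* Since $b$ grows linearly with $N$, we can choose a constant $\eta>0$ with $\eta N\le\eta_0b$. Let $|E|\le\eta N$. Suppose that $E$ contains $j$ links and has $u$ free members. From now on, consider only the sockets of these $j$ links.

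We first observe that *a block containing a chain position of $E$ and at most one socket contains a free chain position.* A chain position is free if at most one of its checks contains another member of $E$. Let $z_i$ and $z_{i'}$ be the first and last chain positions of $E$ in the block. If $i=i'$, then $z_i$ is free. If $i<i'$, then $z_i$ is free unless the socket lies in a check of $z_i$ other than the one shared with $z_{i+1}$. Likewise, $z_{i'}$ is free unless the socket lies in a check of $z_{i'}$ other than the one shared with $z_{i'-1}$. These two sets of checks are disjoint, which proves the observation.

Call a socket *private* if it is the only socket in its block. The number of non-private sockets is at most twice the number of repeats, so it is at most $5j/2$. At most $5j/6$ links have three or more non-private sockets. Hence at least $j/6$ links have at least $a$ private sockets.

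Such a link is free unless the block of one of its private sockets contains a chain position of $E$. In that case the block contains a free chain position, by the observation. Different links yield different free positions in this way, so $j\le6u$.

At most $Dj$ blocks contain a socket. By the observation, at most $u$ other blocks contain a chain position of $E$. Thus
$$|E|\le j+\ell(Dj+u)\le(6+6D\ell+\ell)u.$$
This is (B) with $c=1/(6+6D\ell+\ell)$. ∎

### B. The Code

Let $\mathbb F$ have at least $a+1$ elements, and let $\theta_1,\dots,\theta_a$ be distinct nonzero elements. Consider the list consisting of the $a$ unit vectors of $\mathbb F^a$, the all-one vector, and $(\theta_1,\dots,\theta_a)$. Any $a$ of these $a+2$ entries are linearly independent. For each position $p$, assign different entries $g_{p,R}$ of the list to the checks $R$ containing $p$.

The code consists of all $(x_p)\in(\mathbb F^a)^N$ such that
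$$\sum_{p\in R}\langle g_{p,R},x_p\rangle=0\qquad\text{for every check }R.\tag{12}$$
Its dimension is at least $(a-\mu-\varepsilon)N$.

Suppose that $p$ is free in $E$, and take $a$ checks that meet $E$ only in $p$. For each such check $R$, let every other position $p'\in R$ send the single symbol $\langle g_{p',R},x_{p'}\rangle$. By (12), these symbols give $a$ independent linear functions of $x_p$, and so they determine $x_p$. By (A), there are at most $a(h-1)=d$ senders and each sends once. All the senders lie outside $E$.

### C. The Helper Selection Scheme and the Proof of Proposition 2

We may assume $\varepsilon<a-\mu$. Take $\eta$ and $c$ from Lemma 5, and put $Q=\lceil r/c\rceil$ and $N=n+Q$. Choose $\delta>0$ with $\delta(1+1/c)<\eta$. For large $n$, the hypotheses of the proposition then give
$$Q+1+r\le\eta N,\qquad Q+n-k\le\eta N.\tag{13}$$

**Initialization:** Encode the file as a codeword $(x_p)$. Give the $n$ nodes distinct positions, and let the node at position $p$ store $x_p$. The other $Q$ positions are *vacant*.

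**Repair:** After a failure, $Q+1$ positions are vacant. Let $E$ consist of these and the positions of the unavailable nodes. By (13) and (B), at least $c(Q+1)>r$ members of $E$ are free. At most $r$ members of $E$ belong to unavailable nodes, so some *vacant* position $p$ is free in $E$.

The newcomer takes the first such position $p$ and computes $x_p$ as in Section VI-B. Every position outside $E$ is held by an available node, so this repair is allowed. If it uses fewer than $d$ helpers, add arbitrary available ones. Afterwards, the nodes again hold $n$ distinct positions of the same codeword. The assignment of positions is a function of the history, so this rule is a DHS scheme, and it can be applied indefinitely.

**Reconstruction:** Any $k$ nodes miss $Q+n-k\le\eta N$ positions. By (B), every nonempty subset of the missing positions has a free member. The missing positions can therefore be recovered one at a time.

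Each node stores $a$ symbols and each helper sends one. The file has size at least $(a-\mu-\varepsilon)n$, which is (5) by (6). ∎

## VII. When Does Helper Selection Help?

Put $\sigma=n-r-d\ge1$, so that $\omega=\lceil(n-r)/\sigma\rceil=1+\lceil d/\sigma\rceil$.

### A. The Colouring Scheme

The family schemes of [1], [2] divide the nodes into fixed groups, and a newcomer avoids its own group. We let the newcomer choose its group.

Give each initial node one of $\omega$ colours. At a repair, consider exactly $n-r-1$ available nodes. Since $n-r-1<\omega\sigma$, some colour occurs at most $\sigma-1$ times among them. At least $n-r-\sigma=d$ of them have other colours. The newcomer takes $d$ of those as helpers and adopts the colour it avoided.

Every node, active or not, then differs in colour from all its helpers. In (2) we therefore have $y_0+\dots+y_{j-1}\le T_\omega(j)$, as well as $y_i\le\min(i,d)$. For $\alpha\ge d\beta$ and every $j\le k$, this gives
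$$C(\alpha,\beta)\ge\Big(jd-T_\omega(j)+\sum_{i=j}^{k-1}(d-i)^+\Big)\beta.\tag{14}$$

### B. Proof of Proposition 3

*Sufficiency.* Condition (i) implies indifference by [1, Proposition 3].

Assume (ii). Then $\omega=d+1$, so by (i) we may assume $k>d+1$. Fix $d+1$ nodes and fail them in turn while the other $r$ nodes are unavailable. The helpers are forced, and in the end the newcomers have $0,1,\dots,d$ parents. Next fail each of the other $r$ nodes while the rest of those $r$ are unavailable. Each of these newcomers has $d$ parents. By (1), $C\le\sum_{i=0}^d\phi(i)=C_{\rm BHS}$.

Assume (iii), and put $g=\lfloor n/(r+2)\rfloor$. Fail every node once. Make each of the $n$ resulting nodes the root of its own class, and put every later newcomer in the class of its helper.

If a class has between $1$ and $r+1$ active members, fail them in turn, keeping the remaining members unavailable. All the replacements join other classes, so this class disappears. Repeat until every surviving class has at least $r+2$ active members. At most $g$ classes survive, so one of them has at least $\lceil n/g\rceil\ge k$ active members. Every path from $s$ to these members passes through the single helper edge and the internal edge of their root. Hence $C\le\min(\alpha,\beta)=C_{\rm BHS}$.

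*Necessity.* Suppose that none of (i)–(iii) holds.

If $d\ge2$, then $\sigma\ge2$ gives $\omega\le1+\lceil d/2\rceil\le d$. Thus $j=\omega+1$ is at most $\min(k,d+1)$. Since $T_\omega(\omega+1)=\binom{\omega+1}2-1$, inequality (14) gives $C(d,1)\ge C_{\rm BHS}(d,1)+1$.

If $d=1$, then $k>\lceil n/g\rceil$, which forces $g\ge2$. Divide the nodes into $g$ groups of size $\lfloor n/g\rfloor$ or $\lceil n/g\rceil$. Encode two symbols with a $[g,2]$ maximum distance separable code, and let every node of the $i$th group store the $i$th coded symbol. Each group has at least $r+2$ nodes, so a newcomer can always copy from its own group. Any $k$ nodes meet two groups. Hence $C(1,1)\ge2>C_{\rm BHS}(1,1)$. ∎

### C. Proof of Proposition 4

*Part (a).* Inequality (14) with $j=k'$ gives the lower bound.

For the upper bound, fix a scheme and a set of $n-r$ nodes. Consider the histories in which only these nodes fail, each fails at least once, and the other $r$ nodes are always unavailable. Among these, choose one with the most parent-child pairs inside the set. Every node of the set lies in at least $d$ such pairs, since otherwise failing it would increase their number. As $n-r=\omega\sigma$ and $d=(\omega-1)\sigma$, there are at least $(n-r)d/2=T_\omega(n-r)$ pairs.

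We now use the vertex-deletion argument of Dirac [6]. A graph with $j$ vertices and at least $T_\omega(j)$ edges has $j-1$ vertices spanning at least $T_\omega(j-1)$ edges. Indeed, discard edges until exactly $T_\omega(j)$ remain, and delete a vertex of minimum degree. This degree is at most $\lfloor2T_\omega(j)/j\rfloor$. The degrees of the Turán graph differ by at most one, so this bound equals its minimum degree, $T_\omega(j)-T_\omega(j-1)$.

Repeating this step, we find $k'$ nodes that span at least $T_\omega(k')$ pairs. If $k\le n-r$, then (1) gives the bound. If $k>n-r$, fail each of the other $r$ nodes while the rest of those $r$ are unavailable. These newcomers have $d$ parents each, so (1), applied to all active nodes, gives the same bound.

*Part (b).* For the upper bound, fail every node once, and then fix a set of $n-r-1$ nodes. Fail each of the other $r+1$ nodes while only the fixed set is available. By the pigeonhole principle, $k$ of these newcomers have the same helper set. Apply (1) to $j$ of those helpers together with $k-j$ of those newcomers. This gives $C\le j\phi(0)+(k-j)\phi(j)$.

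For the lower bound, use the colouring scheme, which has $\omega=2$. Read the nodes $v_0,v_1,\dots$ of (2) in order, and let $p\ge q$ be the current counts of the two colours. A step that increases $p$ contributes at least $\phi(q)$, and a step that increases $q$ contributes at least $\phi(p)$. Stop as soon as $p=d$ or $p+q=k$.

Suppose that a $q$-step from $(p,q)$ is followed by a $p$-step, so that $q<p<d$. Exchanging the two steps replaces $\phi(p)+\phi(q+1)$ by $\phi(q)+\phi(p+1)$. This is no larger, because $\phi$ is concave on $[0,d]$. We may therefore put all the $p$-steps first. The cut has value at least $p\phi(0)+q\phi(p)$, where $(p,q)$ is the final pair. Either $q=k-p$, or $p=d$ and $\phi(p)=0$. In both cases this is the term $j=p$ of the stated minimum. ∎

## VIII. Conclusion

For fixed $d\ge2$, $n-k=o(n)$ and $\log n\ll r\ll n$, we have determined the asymptotic minimum storage and minimum repair bandwidth under arbitrary dynamic helper selection. For all $(n,k,d,r)$, we have determined whether helper selection improves on blind selection.

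The interior of the tradeoff in the first regime remains open. Proposition 2 supplies achievable interior points, but we do not claim that they are optimal. The exact limits for general $r=O(\log n)$, and for $r$ or $n-k$ a fixed positive fraction of $n$, also remain open.

## Appendix: Proof of Lemma 1

We use Rado's theorem [11] in the following form. Let $V_u$ be subspaces and $m_u$ nonnegative integers such that $\dim\sum_{u\in S}V_u\ge\sum_{u\in S}m_u$ for every index set $S$. Then one can choose $m_u$ vectors from each $V_u$ so that all the chosen vectors are linearly independent.

Use a scheme that attains $C(\alpha,\beta)$. Let $V_u\subseteq\mathbb F^{\mathcal M}$ be the span of the coding vectors stored at node $u$. For a set $S$ of active nodes, let $f(S)$ be the maximum flow from $s$ to the out-vertices of $S$. We maintain the invariant
$$\dim\sum_{u\in S}V_u\ge\min(\mathcal M,f(S))\qquad\text{for every }S.\tag{15}$$
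For $|S|=k$ this is the reconstruction requirement. Initially, (15) holds if the nodes store $n\alpha$ distinct Vandermonde vectors.

Consider a repair with newcomer $v$. Each helper sends $\beta$ linear combinations of its vectors, and $v$ stores $\alpha$ linear combinations of the vectors it receives. Treat all coefficients as indeterminates. For sets not containing $v$, neither side of (15) changes.

Let $v\in S$, and take an integral flow of value $\rho=\min(\mathcal M,f(S))$ to $S$. For each surviving node $u$, let $x_u$ be the flow that ends at $u_{\rm out}$, and let $z_u$ be the flow from $u$ to $v$. Then $z_u\le\beta$ and $\sum_uz_u\le\alpha$. Removing $v$ leaves a flow in the previous IFG that delivers $x_u+z_u$ to each $u$.

By (15) for the previous IFG and Rado's theorem, we can choose $x_u+z_u$ vectors from each $V_u$, all independent. If each $u$ forwards $z_u$ of its chosen vectors and $v$ stores them, then $S$ has rank at least $\rho$.

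Some $\rho\times\rho$ minor of the coding vectors of $S$ is therefore a nonzero polynomial in the coefficients. Its degree is at most $2\alpha$. The product of these polynomials over the $2^{n-1}$ sets containing $v$ has degree at most $\alpha2^n<|\mathbb F|$, so it is nonzero at some point. That choice of coefficients preserves (15). ∎
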